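\documentclass[11pt]{amsart}
\usepackage[top=20mm, bottom=20mm, left=30mm, right=30mm]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\DeclareMathOperator{\R}{\mathcal{R}}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\pl}{pl}
\newcommand{\sunam}{\mathbf{S}}
\newcommand{\wunam}{\mathbf{W}}
\newcommand{\maj}{\mathbf{M}}
\newcommand{\cond}{\mathbf{C}}
\newcommand{\hl}[1]{\textnormal{\textbf{#1}}}

\theoremstyle{plain}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}[defn]{Remark}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{eg}[defn]{Example}

\begin{document}

\title{A median rule for rankings that is independent of clones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rules such as Kemeny's, which choose the rankings at least total distance from the votes under a neutral distance, are anonymous, neutral, homogeneous, consistent and continuous. We ask whether such a rule can also be independent of clones. If the triangle inequality is not required, it can: eliminate the candidates in an order that minimizes the total number of ballot transfers. This rule is a maximum likelihood estimator, and the single transferable vote is the greedy algorithm for its objective. To our knowledge it is the first nontrivial rule with all six properties.

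We then prove that it is unique. Consider neutral, symmetric, nonnegative dissimilarities on rankings that vanish on the diagonal and separate the two rankings of two candidates. If the median rankings are independent of clones, then up to scale the dissimilarity of two rankings is the number of their Pareto optimal candidates, minus one. Hence no social welfare rule rationalized by strong unanimity and a neutral $\ell^p$-votewise metric, with $p<\infty$, is independent of clones. Four candidates suffice for this impossibility.
\end{abstract}

\maketitle

\section{Introduction} \label{s:intro}

Many voting rules can be described as choosing the outcome of the nearest election in which there is a consensus. This is the method of \emph{distance rationalization}. It is most informative for the \emph{votewise} distances of Elkind, Faliszewski and Slinko \cite{EFS2015}, which are assembled from a distance between individual votes. When the consensus is unanimity and the individual distances are added, the rule selects the median rankings.

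Hadjibeyli and Wilson \cite{HaWi2016} single out rules of this kind because they are anonymous, neutral, homogeneous, consistent and continuous, and they propose searching the class for members with further good properties. The model for such a search is the theorem of Young and Levenglick \cite{YoLe1978}, in which adding a Condorcet condition leaves exactly Kemeny's rule.

We carry out the search for Tideman's \emph{independence of clones} \cite{Tide1987}, which says that nominating near copies of a candidate should make no difference. This axiom has been hard to reconcile with consistency. For rules that choose winners, consistency leads to scoring rules \cite{Youn1975}, and the two axioms conflict; Brandl, Brandt and Seedig \cite{BBS2016} resolve the conflict by using lotteries. For rules that choose rankings, Kemeny's rule is sensitive to clones. The single transferable vote (STV) is not \cite{Tide1987, FBC2014}, and sequential rules like it satisfy weakened forms of consistency \cite{BBP2023, Lede2026}. However, Conitzer, Rognlie and Xia \cite{CRX2009} showed that STV does not minimize any sum of individual costs, and so is not a maximum likelihood estimator. Negative results on votewise rationalizations of STV appear in \cite{EFS2015}.

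\subsection{Our contribution} \label{ss:contrib}

Section~\ref{s:defs} defines median rules for neutral symmetric dissimilarities, which need not satisfy the triangle inequality, and recalls independence of clones for rankings.

In Section~\ref{s:exist} we introduce the \emph{least-transfer rule} and show that it is a median rule that is independent of clones (Theorem~\ref{thm:exist}). Thus independence of clones is compatible with all five axioms above, and with maximum likelihood estimation, without randomization. The proof is short.

Most of the work is in Section~\ref{s:unique}, where we show that no other median rule of such a dissimilarity is independent of clones (Theorem~\ref{thm:unique}). This is a counterpart, within that class, of the Young--Levenglick theorem. No sequential or positional structure is assumed, and the dissimilarities for different numbers of candidates may be unrelated.

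The dissimilarity that emerges violates the triangle inequality. In Section~\ref{s:votewise} we deduce that neutral $\ell^p$-votewise metrics with $p<\infty$ never give a clone-independent social welfare rule under strong unanimity. For completeness we add the easier corresponding statement for the social choice rules given by the other three standard consensuses.

\section{Basic definitions} \label{s:defs}

We follow the terminology of \cite{HaWi2016}. For a finite set $C$ of candidates, $L(C)$ is the set of strict rankings of $C$, written from best to worst. An \hl{election} $E=(C,V,\pi)$ gives a vote $\pi_v\in L(C)$ to each member of a finite nonempty set $V$. A \hl{social welfare rule} assigns to each election a nonempty subset of $L(C)$, and a \hl{social choice rule} a nonempty subset of $C$. The members of this subset are said to \hl{win}.

\subsection{Median rules}

\begin{defn} \label{def:dissim}
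A \hl{dissimilarity} assigns to every finite $C$ a function $d:L(C)\times L(C)\to[0,\infty)$ such that
\begin{itemize}
\item $d$ is neutral, that is, unchanged by renaming candidates;
\item $d(\rho,\sigma)=d(\sigma,\rho)$ and $d(\rho,\rho)=0$;
\item $d(ab,ba)>0$ when $C=\{a,b\}$.
\end{itemize}
The \hl{cost} of $r\in L(C)$ in $E$ is $\sum_{v} d(\pi_v,r)$. The \hl{median rule} $R_d$ chooses the rankings of least cost.
\end{defn}

\begin{remark} \label{r:axioms}
Every median rule is anonymous and neutral, and is majority rule on two candidates. Since costs add when electorates are combined, it is also
\begin{itemize}
\item \hl{homogeneous}: $R_d(kE)=R_d(E)$;
\item \hl{consistent}: $R_d(E+E')=R_d(E)\cap R_d(E')$ whenever this intersection is nonempty;
\item \hl{continuous}: $R_d(kE+E')\subseteq R_d(E)$ for all large $k$.
\end{itemize}
\end{remark}

\subsection{Clones}

\begin{defn} \label{def:clones}
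A nonempty set $B\subsetneq C$ is a \hl{clone set} of $E$ if its members are consecutive in every vote. Fix $a\in B$. For any $r\in L(C)$, form $r/B$ by deleting all members of $B$ except the highest, and renaming that one $a$. We call $r$ a \hl{lift} of $r/B$. Applying this to each vote gives the \hl{quotient} $E/B$. A social welfare rule $R$ is \hl{independent of clones} if
$$\{r/B : r\in R(E)\}=R(E/B)$$
for every election $E$ and clone set $B$. For social choice rules the definition is the same, with $c/B=a$ for $c\in B$ and $c/B=c$ otherwise.
\end{defn}

\begin{remark}
The version for rankings is that of Freeman, Brill and Conitzer \cite{FBC2014}; see also \cite{BBP2023}. It implies that the candidates heading the winning rankings satisfy Tideman's version for winners.
\end{remark}

\section{Existence} \label{s:exist}

\begin{defn}
Given two rankings, a candidate is \hl{dominated} if some other candidate is above it in both. Let $\tau(\rho,\sigma)$ be the number of undominated (Pareto optimal) candidates, minus one. This is a dissimilarity, and we call $R_\tau$ the \hl{least-transfer rule}.
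\end{defn}

To explain the name, let $\pl(z,S)$ be the number of voters whose favourite member of $S$ is $z$. If $r=r_1\cdots r_m$, then $r_k$ is undominated for $\rho$ and $r$ exactly when it is the favourite of $\rho$ among $r_1,\dots,r_k$. So
\begin{equation} \label{eq:transfers}
\sum_v\tau(\pi_v,r)=\sum_{k=2}^m \pl(r_k,\{r_1,\dots,r_k\}).
\end{equation}
Eliminate $r_m,r_{m-1},\dots,r_2$ in turn, always keeping each ballot with its favourite surviving candidate. Then \eqref{eq:transfers} counts the ballot transfers. STV makes each successive term as small as possible, whereas $R_\tau$ minimizes the sum.

\begin{eg}
With four votes $abc$, two votes $bca$ and three votes $cab$, STV eliminates $b$ and then $a$. It makes $2+4$ transfers and returns $cab$. The least-transfer rule returns $abc$, with $3+2$ transfers.
\end{eg}

\begin{thm} \label{thm:exist}
The least-transfer rule is anonymous, neutral, homogeneous, consistent, continuous and independent of clones.
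\end{thm}

\begin{proof}
By Remark~\ref{r:axioms} only the last property needs proof. Let $B$ be a clone set, $\rho$ a vote, $r$ any ranking, and $b$ the highest member of $B$ in $r$. A candidate outside $B$ is dominated by a member of $B$ if and only if it is dominated by $b$, and $b$ can be dominated only from outside $B$. Hence
$$\tau(\rho,r)=\tau(\rho/B,r/B)+e(\rho,r),$$
where $e(\rho,r)\geq 0$ is the number of undominated members of $B\setminus\{b\}$.

If $\rho$ begins with the block $B$, then $e(\rho,r)=\tau(\rho|_B,r|_B)$. Let $K$ be the minimum over $\sigma\in L(B)$ of $\sum\tau(\pi_v|_B,\sigma)$, the sum being over the votes that begin with $B$. Then the cost of $r$ in $E$ is at least $K$ plus the cost of $r/B$ in $E/B$.

Every ranking in the quotient has a lift attaining this bound: order $B$ by a minimizing $\sigma$, and put all its members but the first at the very bottom. In a vote that does not begin with $B$, those members are dominated by the voter's first choice, so $e=0$. Thus the cheapest lift of each ranking costs exactly $K$ more than the ranking itself, and the result follows.
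\end{proof}

\begin{prop} \label{prop:more}
The least-transfer rule has the following properties.
\begin{enumerate}[(i)]
\item For each $0<\theta<1$ it is the maximum likelihood estimator of $r$ from independent votes with distribution $\Pr(\rho\mid r)=\theta^{\tau(\rho,r)}/\prod_{k=1}^{m-1}(k+\theta)$.
\item If a strict majority ranks all members of a nonempty set $B$ above all other candidates, then every winning ranking begins with a member of $B$.
\item No winning ranking begins with a Condorcet loser.
\item A winning ranking can be found in time $2^m$ times a polynomial in the input size.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), build $\rho$ by inserting $r_1,r_2,\dots$ in turn. Of the $k+1$ places for $r_{k+1}$, only the top one increases $\tau$. This gives the normalizing constant, and the likelihood is a decreasing function of the cost.

For (ii), suppose $r_1\notin B$, and move the highest member $b$ of $B$ to the top of $r$. Only $b$ can cease to be dominated, so each voter's cost rises by at most $1$. For a voter in the majority, $b$ was already undominated and $r_1$ becomes dominated, so the cost falls by at least $1$. Hence $r$ does not win.

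For (iii), exchanging $r_1$ and $r_2$ changes only the term $k=2$ of \eqref{eq:transfers}, and lowers it if a majority prefers $r_2$. For (iv), the least cost $T(S)$ of ranking $S$ is $0$ if $|S|=1$, and otherwise equals $\min_{z\in S}\,[\pl(z,S)+T(S\setminus\{z\})]$.
\end{proof}

\begin{remark}
The statistic behind $\tau$ is the classical number of records of a permutation, and the distribution in (i) is the record-biased distribution of \cite{ABNP2016}. One can also view $\tau$ as a degenerate weighted swap count of the kind studied by Can \cite{Can2014}. We do not know of earlier work relating its median to clones.
\end{remark}

\section{Uniqueness} \label{s:unique}

\begin{thm} \label{thm:unique}
Let $d$ be a dissimilarity in the sense of Definition~\ref{def:dissim}, and let $M\geq 4$. Suppose that $R_d$ is independent of clones on elections with at most $M$ candidates. Then for each $m$ with $2\leq m\leq M$, the restriction of $d$ to $m$ candidates is a positive multiple of $\tau$.

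In particular, the least-transfer rule is the only median rule that is independent of clones.
\end{thm}

We assume these hypotheses throughout the section. The idea is that a ranking which puts $a$ last has only two lifts when $a$ is doubled, so we know where those lifts must win. Their ties with other rankings yield linear equations for $d$. We solve these for three and four candidates and then use induction.

\subsection{Words and weightings}

The \hl{word} of a vote $\rho$ relative to $r$ is obtained from $\rho$ by replacing each candidate by its rank in $r$. By neutrality $d(\rho,r)=F(w)$ depends only on this word $w$, and by symmetry $F(w)=F(w^{-1})$. We identify any sequence of distinct numbers with the permutation having the same relative order, and write $w-l$ for $w$ with the letter $l$ deleted. For $\tau$, the function $F$ is $\rec$, the number of letters after the first that are smaller than all earlier letters. We may rescale $F$ separately for each length.

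If $w$ does not begin with $1$, then $F(w)>0$. Indeed, in a one-voter election every ranking of cost zero wins. All candidates but the voter's favourite form a clone set, so every winning ranking begins with the favourite.

A \hl{weighting} $\omega$ gives a real weight to each vote, and $r$ is \hl{optimal} for it if $r$ minimizes $\sum_\rho\omega(\rho)d(\rho,r)$. Nonzero nonnegative rational weightings correspond to elections. By neutrality, adding a constant to the weights of all members of $L(C)$ does not change the optimal rankings.

\subsection{Three candidates}

Scale so that $F(213)=1$, and write
$$\beta=F(132),\qquad \gamma=F(231)=F(312),\qquad \delta=F(321).$$
Thus $\beta\geq0$ and $\gamma,\delta>0$.

\begin{prop} \label{prop:three}
We have $\beta\leq 1$ and $\gamma\leq 1+\beta$, and one of the following holds:
$$\mathrm{(I)}\ \ \beta=1,\ \delta=\gamma+1;\qquad \mathrm{(II)}\ \ \gamma=1+\beta,\ \delta=\gamma+1;\qquad \mathrm{(III)}\ \ \beta=1,\ \delta=\gamma-1.$$
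In particular, if $\beta=0$ then $F=\rec$ on words of length $3$.
\end{prop}

\begin{proof}
Give the votes $aa'b,\ a'ab,\ baa',\ ba'a$ the weights $1-s,\ s,\ 1-t,\ t$, where $s,t\in[0,1]$. The costs of $baa'$, $aa'b$ and $aba'$ are respectively
$$P=\gamma+(\delta-\gamma)s+\beta t,\quad Q=\gamma+s+(\delta-\gamma)t,\quad U=1+\beta+(\gamma-\beta)s+(\gamma-1)t.$$
The costs $\bar P,\bar Q,\bar U$ of the other three rankings are obtained by substituting $(1-s,1-t)$ for $(s,t)$. The quotient by $\{a,a'\}$ is a tie, so
$$\min(P,\bar P)=\min(Q,U,\bar Q,\bar U)$$
at rational points, and hence on the whole square. The left side equals $P$ on an open set, so $P$ coincides as an affine function with $Q$, $U$, $\bar Q$ or $\bar U$. The first three possibilities give (I), (II) and (III). The fourth gives $\gamma=0$, which is false.

In all three cases $P\leq\bar P$ at $(0,0)$. So $P\leq U$ there, which says $\gamma\leq1+\beta$. At $(1/2,1/2)$ we have $P=\bar P\leq Q$, which says $\beta\leq1$.
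\end{proof}

\subsection{Adjacent rankings}

\begin{defn}
Rankings $\sigma,\sigma'$ are \hl{adjacent} if $d(\cdot,\sigma)\neq d(\cdot,\sigma')$ and they are the only optimal rankings for some weighting.
\end{defn}

The next proof views rankings as paths in the lattice of subsets, as in Fiorini's treatment of random utility \cite{Fior2004}.

\begin{prop} \label{prop:paths}
Suppose $F=\rec$ on words of length $m$. Two rankings of $m$ candidates are adjacent if the values of $j$ for which their sets of top $j$ candidates differ form a nonempty interval. The weighting may be taken positive and rational.
\end{prop}

\begin{proof}
Extend $\pl$ to weightings. We claim that every rational array $c(z,S)$ with $\sum_{z\in S}c(z,S)=0$ for all nonempty $S$ equals $\pl$ for some rational weighting. For $z,z'\in S$, give weight $1$ to a vote beginning with the members of $C\setminus S$ followed by $zz'$, and weight $-1$ to the same vote with $z,z'$ exchanged. This moves one unit from $\pl(z',S)$ to $\pl(z,S)$ and otherwise affects only proper subsets of $S$. Treating the sets in decreasing order of size proves the claim.

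A ranking is a path from $C$ to $\emptyset$ that removes candidates from last to first. Let $\ell(z,S)$ be $0$ if the step from $S$ to $S\setminus\{z\}$ is on one of the two given paths, and $1$ otherwise. Put $h(\emptyset)=0$ and define $h(S)$ recursively so that
$$c(z,S)=\ell(z,S)+h(S)-h(S\setminus\{z\})$$
sums to zero over $z\in S$. By \eqref{eq:transfers}, under the resulting weighting a ranking costs $h(C)$ plus the sum of $\ell$ along its path. The two given paths separate only once, so their union contains no third path, and they are the only optimal rankings. The same construction with one path shows that their cost functions differ. Adding a constant makes the weights positive.
\end{proof}

For three candidates $x,y,a$, the \hl{cycle} is the election with votes $xya,\ yax,\ axy$. In it these three rankings cost $2\gamma$ each and the other three cost $1+\beta+\delta$ each. By Proposition~\ref{prop:three}, the first three are the winners in cases (I) and (II), and the other three are the winners in case (III).

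\begin{prop} \label{prop:adj3}
The ranking $xya$ is adjacent to $xay$ and to $yxa$. In case (III) it is also adjacent to $axy$.
\end{prop}

\begin{proof}
If $\beta=0$, use Proposition~\ref{prop:paths}. If $\beta>0$, the six cost functions are distinct. With the two votes $xya,\ xay$, only rankings beginning with $x$ can win, and both do. With the two votes $xya,\ yxa$, these rankings cost $1$ and the others cost $\beta+\gamma>1$ or $\gamma+\delta>1$.

In case (III), $xya,\ yax,\ axy$ are the only winners of the cycle with $x,y$ exchanged. Their cost functions are distinct vectors of equal Euclidean length, so they are not collinear. A small perturbation of the weights therefore leaves any chosen two of them optimal.
\end{proof}

\subsection{Adding a clone}

Let $3\leq m<M$ and $n=m+1$. Take $C=\{c_1,\dots,c_{m-1},a\}$ and add a candidate $a'$. Call a vote \hl{cloned} if the members of $A=\{a,a'\}$ are consecutive in it. For $\sigma\in L(C)$ and $r\in L(C\cup\{a'\})$, define functions on the cloned votes by
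$$f_\sigma(\rho)=d(\rho/A,\sigma),\qquad g_r(\rho)=d(\rho,r).$$
Put $\sigma_0=c_1\cdots c_{m-1}a$. Its only lifts are $r_0=c_1\cdots c_{m-1}aa'$ and $\bar r_0=c_1\cdots c_{m-1}a'a$.

\begin{prop} \label{prop:lift}
If $\sigma$ is adjacent to $\sigma_0$, then there are a lift $r$ of $\sigma$ and a number $\mu>0$ such that
$$g_r-g_{r_0}=\mu(f_\sigma-f_{\sigma_0}).$$
\end{prop}

\begin{proof}
Let $u=f_\sigma-f_{\sigma_0}$. Take a positive weighting of $L(C)$ for which exactly $\sigma_0$ and $\sigma$ are optimal, and split each weight into positive parts on the two corresponding cloned votes. The function $g_{r_0}-g_{\bar r_0}$ changes sign when the clones are exchanged. Unless it is zero, we can therefore split so that $r_0$ is strictly cheaper than $\bar r_0$.

Consider a small ball of weightings $\omega$ of the cloned votes around this point. At its rational points with $\langle u,\omega\rangle>0$, only $\sigma_0$ wins in the quotient, so $r_0$ wins. By continuity $r_0$ is optimal on the disc $D$ where $\langle u,\omega\rangle=0$. Choose $\omega_0\in D$ lying on none of the finitely many hyperplanes $\langle g_r-g_{r_0},\cdot\rangle=0$, except those that contain $D$.

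Let $\omega_1$ be a rational point with $\langle u,\omega_1\rangle<0$, so close to $\omega_0$ that its winners are optimal at $\omega_0$. These winners are all lifts of $\sigma$; let $r$ be one. Then $g_r-g_{r_0}$ is orthogonal to $\omega_0$, hence to $D$, so it equals $\mu u$ for some $\mu$. As $r$ is strictly cheaper than $r_0$ at $\omega_1$, we have $\mu>0$.
\end{proof}

Let $\Delta=F(3\cdots m\,21)-F(3\cdots m\,12)$. If $m=3$ then $\Delta=\delta-\gamma=\pm1$. If $F=\rec$ on words of length $m$ then $\Delta=1$.

\begin{prop} \label{prop:last}
Suppose that $m=3$, or that $F=\rec$ on words of length $m$. After rescaling $F$ on words of length $n$, there are numbers $p_i,q_i$ for $1\leq i\leq m$ with the following property. If the letters $m,n$ occupy positions $i,i+1$ of $w$, in either order, then
\begin{equation} \label{eq:last}
F(w)=F(w-n)+\begin{cases}p_i&\text{if $m$ precedes $n$,}\\ q_i&\text{if $n$ precedes $m$.}\end{cases}
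\end{equation}
Moreover $p_m=0$, $q_m\geq0$ and $q_1=p_1+\Delta$.
\end{prop}

\begin{proof}
For $j\leq m-2$, exchanging $c_j$ and $c_{j+1}$ in $\sigma_0$ gives an adjacent ranking, by Propositions~\ref{prop:paths} and~\ref{prop:adj3}. Let $\lambda_j$ be the multiplier supplied by Proposition~\ref{prop:lift}. We first show that the $\lambda_j$ are equal, for which we may assume $m\geq4$.

For $\sigma$ ending in $a$, let $G_\sigma$ be the average of $g_r$ over its two lifts. By neutrality $G_{\sigma'}-G_\sigma=\lambda_j(f_{\sigma'}-f_\sigma)$ whenever $\sigma'$ comes from such a $\sigma$ by exchanging positions $j,j+1$. For $j\leq m-3$, sum these equations around the hexagon of six rankings obtained from $\sigma_0$ by permuting $c_j,c_{j+1},c_{j+2}$. This gives
$$(\lambda_j-\lambda_{j+1})\sum_\sigma\operatorname{sgn}(\sigma)f_\sigma=0.$$
By \eqref{eq:transfers} the alternating sum is $\pm1$ at a vote beginning with $c_jc_{j+1}c_{j+2}$. Hence $\lambda_j=\lambda_{j+1}$. Rescale so that the common value is $1$.

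Let $\phi=g_{r_0}-f_{\sigma_0}$. The equation of Proposition~\ref{prop:lift} and neutrality now show that, for each $j$, the function $\phi$ is invariant under the transposition $(c_j\,c_{j+1})$ or under $(c_j\,c_{j+1})(a\,a')$. Split $\phi$ into its even and odd parts $\phi^+,\phi^-$ under $(a\,a')$. Then $\phi^+$ depends only on the position of the block $A$, and each $(c_j\,c_{j+1})$ multiplies $\phi^-$ by $\pm1$. Since transpositions are conjugate, either all transpositions of the $c_j$ fix $\phi^-$, or all negate it.

To exclude the second alternative, consider the four words $X\,1\cdots(m-3)\,Y$, where $X$ is an ordering of $\{m,n\}$ and $Y$ is an ordering of $\{m-2,m-1\}$. Let $Z$ be the sum of $F$ over the two with $X=nm$, minus its sum over the two with $X=mn$. The inverse words have the form $3\cdots(m-1)\,Y'X'$, where $Y'$ orders $\{m,n\}$ in the pattern of $Y$, and $X'$ orders $\{1,2\}$ in the pattern of $X$. In these inverses $\phi^-$ cancels on summing over $Y'$, so $Z=2\Delta\neq0$. Under the second alternative, however, $\phi^-$ also cancels in the original words on summing over $Y$, which gives $Z=0$.

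So $\phi$ depends only on the position of $A$ and the order within it, which is \eqref{eq:last}. The original words now give $Z=2(q_1-p_1)$. Finally $p_m=F(1\cdots n)=0$ and $q_m=F(1\cdots(m-1)\,nm)\geq0$.
\end{proof}

\subsection{Four candidates}

\begin{prop} \label{prop:four}
We have $F=\rec$ on words of length $3$. The numbers in Proposition~\ref{prop:last} for $m=3$ satisfy $p_1=p_2=q_2$.
\end{prop}

\begin{proof}
Write $\sigma_0=xya$. By \eqref{eq:last} and symmetry,
\begin{equation} \label{eq:known}
\begin{aligned}
F(1342)=F(1423)&=\beta+p_2, & F(1243)&=q_3, & F(3412)&=\gamma+p_1,\\
F(2341)=F(4123)&=\gamma+p_2, & F(2134)&=1, & F(3421)&=\delta+p_1,\\
F(2431)=F(4132)&=\gamma+q_2, & F(1432)&=\beta+q_2, & F(4321)&=\delta+q_1.
\end{aligned}
\end{equation}

Consider the election with votes $xyaa',\ yaa'x,\ aa'xy$, whose quotient is the cycle. Put $K=\min(p_1+p_2,\ q_1+q_2+q_3)$. The cheaper lift of $xya$ costs $2\gamma+K$, the cheaper lift of $yxa$ costs $1+\beta+\delta+K$, and $yaa'x$ costs $2\gamma+2p_2$. If $\Delta=1$, the first of these wins. If $\Delta=-1$, the second wins and the third does not; in that case $2\gamma-(1+\beta+\delta)=\gamma-1\leq1$. Hence
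\begin{equation} \label{eq:cycle}
K\leq 2p_2\ \text{ if }\Delta=1,\qquad K<2p_2+1\ \text{ if }\Delta=-1.
\end{equation}

Now apply Proposition~\ref{prop:lift} to $xay$, and put $\nu=\mu-1$. For one of its four lifts $r$,
$$g_r=f_{xay}+\nu(f_{xay}-f_{xya})+\phi.$$
Table~\ref{t:words} lists the resulting values of $F$. We compare them with \eqref{eq:known} for each possible $r$.

\begin{table}[ht]
\begin{tabular}{c|c|c|c|c}
vote & $g_r-\phi$ & $\phi$ & words if $r=xaa'y$ & words if $r=xaya'$\\ \hline
$xyA$ & $\mu\beta$ & $0,\ q_3$ & $1423,\ 1432$ & $1324,\ 1342$\\
$xAy$ & $-\nu\beta$ & $p_2,\ q_2$ & $1234,\ 1324$ & $1243,\ 1423$\\
$yxA$ & $\gamma+\nu(\gamma-1)$ & $0,\ q_3$ & $4123,\ 4132$ & $3124,\ 3142$\\
$yAx$ & $\delta+\nu\Delta$ & $p_2,\ q_2$ & $4231,\ 4321$ & $3241,\ 3421$\\
$Axy$ & $1-\nu(\gamma-1)$ & $p_1,\ q_1$ & $2314,\ 3214$ & $2413,\ 4213$\\
$Ayx$ & $\gamma-\nu\Delta$ & $p_1,\ q_1$ & $2341,\ 3241$ & $2431,\ 4231$
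\end{tabular}
\medskip
\caption{In each pair the first entry is for $A=aa'$ and the second for $A=a'a$. For $r=xa'ay$ or $r=xa'ya$, exchange the two words in each pair of the corresponding column.}
\label{t:words}
\end{table}

\emph{Case 1: $r=xaa'y$.} The words $1234,\ 4123,\ 1432,\ 2341,\ 4321$ give
$$p_2=\nu\beta=\nu(\gamma-1),\quad q_2=p_2+q_3,\quad p_1=p_2+\nu\Delta,\quad q_1=q_2+\nu\Delta.$$
Thus $q_3=\Delta$, so $\Delta=1$ and $q_i=p_i+1$ for all $i$. By \eqref{eq:cycle}, $p_1\leq p_2$, so $\mu\leq1$ and $p_2\leq0$. The table also gives $F(2314)=\mu$.

Take two votes $aa'xy$, two votes $ya'ax$, and one each of $xyaa'$ and $xya'a$. The quotient is twice the cycle, so a lift of $xya$ must win. Both lifts cost $4\gamma+3+2p_1+2p_2$. But $axya'$ costs
$$2F(1423)+2F(3412)+F(2314)+F(2341)=3\gamma+2\beta+\mu+2p_1+3p_2,$$
which is less. This case is impossible.

\emph{Case 2: $r=xa'ay$.} The words $1234,\ 4132,\ 1423,\ 2341$ give
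$$q_2=\nu\beta=\nu(\gamma-1),\quad p_2=q_2+q_3,\quad q_1=p_2+\nu\Delta.$$
The table then gives
\begin{gather*}
F(1324)=q_3,\qquad F(4213)=F(3241)=\gamma+p_2-\Delta,\qquad F(4231)=\delta+\nu(\Delta+\beta),\\
F(2314)=F(3214)+\Delta=1+q_3+\nu\Delta.
\end{gather*}

Suppose $\Delta=1$, so that $q_3+\nu=F(3214)>0$. Take the four votes $aa'xy$, $xaa'y$, $yaa'x$, $yxaa'$. In the quotient $y$ ties with the clone set $\{a,x\}$, whose members play symmetric roles, so $yxa$ wins. Its cheaper lift costs $\beta+\gamma+\delta+p_1+p_2+q_2+\min(q_3,1)$. But $axa'y$ costs
$$F(1324)+F(2134)+F(4132)+F(4213)=2\gamma+p_2+q_2+q_3,$$
which is less by $\mu\beta+\min(q_3+\nu,\ \mu)>0$, a contradiction.

Suppose $\Delta=-1$. We are in case (III), so $\beta=1$, $p_1=q_3+1$ and $p_2=q_3+\nu$. Apply Proposition~\ref{prop:lift} to $axy$, obtaining a lift $r'$ in which the clones have ranks $1$ and $l$. Since $g_{r'}-g_{r_0}$ does not depend on the order of the clones, replacing $1l$ by $l1$ at positions $i,i+1$ of a word changes $F$ by $\varepsilon(q_i-p_i)$, for a fixed sign $\varepsilon$. For $i=1$ this is $-\varepsilon$ and for $i=3$ it is $\varepsilon q_3$. Also $f_{axy}=f_{xya}$ on the two votes $yAx$, so on them $g_{r'}=g_{r_0}\leq\gamma+p_2$.
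\begin{itemize}
\item If $l=2$, one of these votes has word $4213$, yet $F(4213)=\gamma+p_2+1$.
\item If $l=3$, we need $|F(4213)-F(4231)|=q_3$, yet this difference is $q_3+\mu+1$.
\item If $l=4$, one of these votes has word $3412$, so $p_1\leq p_2$ and $\nu\geq1$. Then $-\varepsilon=F(4123)-F(1423)=\delta$ and $\varepsilon q_3=F(2341)-F(2314)=\delta+2\nu$ are both positive, contradicting $q_3\geq0$.
\end{itemize}
So this case is impossible too.

\emph{Case 3: $r=xa'ya$.} The word $1423$ gives $\mu\beta=0$, so $\beta=0$ and $\gamma=\Delta=1$. The words $1342$ and $3421$ give $p_2=0$ and $p_1=\nu$, so $q_1=\mu$. Then $F(3142)=1$ and $F(2413)=1+\mu$. These words are inverse to each other, a contradiction.

\emph{Case 4: $r=xaya'$.} The words $1243,\ 1423,\ 2431$ give
$$p_2=q_3+\nu\beta,\quad q_2=p_2+\mu\beta,\quad p_1=q_2+\nu\Delta.$$
With $\kappa=1+\beta-\gamma\geq0$, the equation $F(3142)=F(2413)$ becomes
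\begin{equation} \label{eq:kappa}
\nu(2\kappa+\Delta)=-\kappa.
\end{equation}
Suppose $\Delta=-1$. Then $\beta=1$ and $\mu(1-2\kappa)=1-\kappa=\delta>0$. So $2\kappa<1$, and \eqref{eq:kappa} gives $\nu\geq0$. Now $p_1=p_2+1$, $q_1=p_2$ and $q_2\geq p_2+1$, contradicting \eqref{eq:cycle}.

Hence $\Delta=1$, and \eqref{eq:kappa} gives $\nu>-1/2$. Since $q_i\geq p_i$ for all $i$, \eqref{eq:cycle} yields
$$\mu\beta+\nu=p_1-p_2\leq0.$$
This excludes $\beta=1$, so we are in case (II) and $\kappa=0$. Therefore $\nu=0$, and then $\beta=0$. Both assertions follow.
\end{proof}

\subsection{More candidates}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
The claim is trivial for two candidates, and Proposition~\ref{prop:four} gives it for three. Suppose that $3\leq m<M$ and $F=\rec$ on words of length $m$. Scale $F$ on words of length $n=m+1$ as in Proposition~\ref{prop:last}. We have
\begin{equation} \label{eq:start}
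p_1=p_2=q_2=q_1-1.
\end{equation}
For $m=3$ this is Proposition~\ref{prop:four}. For $m\geq4$, apply \eqref{eq:last} to the words $mn1\cdots(m-1)$, $1mn2\cdots(m-1)$ and $1nm2\cdots(m-1)$, and to their inverses $3\cdots n\,12$, $1\,4\cdots n\,23$ and $1\,4\cdots n\,32$. This shows that $p_1$, $p_2$ and $q_2$ all equal $p_{m-2}$.

Fix $k<m$, and obtain $\sigma_k$ from $\sigma_0$ by moving $a$ to position $k$. These rankings are adjacent by Proposition~\ref{prop:paths}. So $\sigma_k$ has a lift $r$ with
$$g_r=f_{\sigma_k}+\eta(f_{\sigma_0}-f_{\sigma_k})+\phi,\qquad \eta=1-\mu<1.$$

We claim that $\eta\geq0$. By Proposition~\ref{prop:paths} there is an election won only by $\sigma_k$ and $\sigma^*=c_{m-1}c_1\cdots c_{m-2}a$. Replace each vote by its two cloned versions. Both lifts of $\sigma^*$ win the new election, with cost equal to the total of $f_{\sigma_k}+\phi$ over its votes. The total of $f_{\sigma_0}-f_{\sigma_k}$ is positive, so if $\eta<0$ then $r$ would be cheaper. This proves the claim.

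The clones have ranks $k$ and $l>k$ in $r$. Let $w$ be a word in which $k,l$ occupy positions $i,i+1$, in either order. Put $v=w-l$, and obtain $v^*$ from $v$ by replacing $k$ with a letter larger than all others. Then
\begin{equation} \label{eq:kl}
F(w)=\rec(v)+\eta\,\bigl(\rec(v^*)-\rec(v)\bigr)+(p_i\text{ or }q_i).
\end{equation}
If $a$ is above $a'$ in $r$, the order $kl$ takes $p_i$ and $lk$ takes $q_i$. Otherwise these are exchanged. We compare \eqref{eq:kl} with \eqref{eq:last}, writing $u$ for the unused letters in increasing order.

\emph{Suppose $l<m$.} By \eqref{eq:last},
$$F(lkmnu)-F(klmnu)=F(mnlku)-F(mnklu)=1.$$
By \eqref{eq:kl} and \eqref{eq:start}, the first difference shows that $a$ is above $a'$, and the second then shows that $q_3-p_3=1$. So $F(klnmu)-F(klmnu)=1$ by \eqref{eq:last}. But by \eqref{eq:kl} this difference is $\eta<1$.

\emph{Suppose $l=m$.} For $w=nmku$ we have $\rec(v^*)=1\leq\rec(v)$, since $u$ is nonempty. Comparing the two formulas gives $q_1\leq\max(p_2,q_2)$, contrary to \eqref{eq:start}.

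\emph{Hence $l=n$.} For $w=knmu$ we have $\rec(v^*)=2>\rec(v)$, and the two formulas give
$$q_2=\eta\,(2-\rec(v))+(p_1\text{ or }q_1).$$
By \eqref{eq:start} and $\eta\geq0$, this forces $\eta=0$ and the choice $p_1$. So $a$ is above $a'$.

This holds for every $k<m$, so \eqref{eq:last} remains true with any letter in place of $m$ as the neighbour of $n$. Thus for every word $w$,
$$F(w)=\rec(w-n)+\psi_j,$$
where $j$ is the position of $n$, with $\psi_j=q_j$ for $j\leq m$ and $\psi_j=p_{j-1}$ for $j\geq2$. In particular $\psi_n=0$ and $\psi_1=\psi_2+1$.

For $2\leq j\leq m$, move $n$ to position $j$ in the identity word. The result and its inverse both begin with $1$, and the inverse has $n$ in position $m$. Hence $\psi_2=\dots=\psi_m$.

Finally consider the single vote $c_1aa'c_2\cdots c_{m-1}$. In the quotient $\sigma_0$ has cost zero. So one of its lifts wins, and therefore has cost zero. Both lifts cost $p_2=q_2=\psi_2$. Hence $\psi=(1,0,\dots,0)$, which says that $F=\rec$ on words of length $n$.
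\end{proof}

\section{Votewise distances} \label{s:votewise}

For a metric $d$ on rankings and $1\leq p<\infty$, the \hl{$\ell^p$-votewise distance} $d^p$ between two profiles on the same voters and candidates is $(\sum_v d(\pi_v,\pi'_v)^p)^{1/p}$. The rule $\R(\mathcal K,d^p)$ returns the outcomes of the nearest elections in the consensus $\mathcal K$. Under \hl{strong unanimity} $\sunam$, all voters have the same ranking, and that ranking is the outcome. Under $\wunam$, $\maj$ and $\cond$ the outcome is a candidate who is, respectively, ranked first by everyone, ranked first by a strict majority, or the Condorcet winner.

\begin{cor} \label{cor:votewise}
Let $d$ be a finite-valued neutral metric on rankings, chosen arbitrarily for each number of candidates, and let $1\leq p<\infty$. Each of the following rules violates independence of clones on some election with at most four candidates:
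\begin{enumerate}[(i)]
\item the social welfare rule $\R(\sunam,d^p)$;
\item the social choice rules $\R(\wunam,d^p)$, $\R(\maj,d^p)$ and $\R(\cond,d^p)$.
\end{enumerate}
\end{cor}

\begin{proof}
The rule in (i) is the median rule of the dissimilarity $d(\rho,\sigma)^p$. If there were no violation, Theorem~\ref{thm:unique} would make $d$ a multiple of $\tau^{1/p}$ on three candidates. But $\tau(abc,acb)=0$, $\tau(acb,cba)=1$ and $\tau(abc,cba)=2$, so $\tau^{1/p}$ is not even a pseudometric.

Part (ii) adapts the familiar arguments for scoring rules and for Dodgson's rule \cite{Tide1987}. All three rules are majority rule on two candidates. On three candidates $\R(\wunam,d^p)$ minimizes a sum of positional penalties $0,s,t$. With the votes $xyz,\ xzy,\ yzx,\ zyx$, candidate $x$ must tie with the clones $y,z$, so $t=2s$. But then $x$ wins with the votes $zxy,\ zxy,\ xyz$, although the clone set $\{x,y\}$ loses to $z$.

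For $\maj$ and $\cond$, let $3k$ voters rank $b$ first and $3k+1$ rank it last. Let each of the three rotations of a fixed ranking of three clones be used by at least $2k$ voters. Then $b$ loses in the quotient. Changing one vote makes $b$ a majority winner, whereas making any clone a Condorcet winner takes at least $k$ changes. So $b$ wins for large $k$.
\end{proof}

\section{Conclusions and future work} \label{s:conc}

Independence of clones can be added to anonymity, neutrality, homogeneity, consistency and continuity, and among median rules it selects a single rule. That rule lies just outside the votewise framework. It has the usual consensus and a symmetric, neutral measure of disagreement, but the measure is not a distance.

The least-transfer rule shares some drawbacks of STV. It is not Condorcet consistent: with five votes $abc$, four votes $cba$ and three votes $bca$ it returns $cab$, although $b$ is the Condorcet winner. In a unanimous election, every ranking with the correct first candidate wins. By Theorem~\ref{thm:unique}, no clone-independent median rule avoids these features.

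Uniqueness does require some hypothesis beyond the six axioms. Write $\bar\rho$ for the reverse of $\rho$, and take $0<\lambda<1$. The proof of Theorem~\ref{thm:exist}, applied to the votes together with their weighted reversals, shows that minimizing $\sum_v[\tau(\pi_v,r)+\lambda\tau(\bar\pi_v,r)]$ is also independent of clones. This cost is asymmetric, and for the single vote $abc$ it selects only $acb$. We do not know whether symmetry alone can be removed from Theorem~\ref{thm:unique}, which would extend Corollary~\ref{cor:votewise}(i) to the hemimetrics of \cite{HaWi2016}.

We also leave open whether Corollary~\ref{cor:votewise}(i) holds for other norms, or when independence of clones is required only of the top candidates. Finally, the computational complexity of the least-transfer rule, and how often it differs from STV in real elections, remain to be determined.

\end{document}
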